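# The Minimax Rate for Learning the Comparison Function from Paired Comparison Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that item $i$ beats item $j$ with probability $F(\mu_i-\mu_j)$, where neither the merits $\mu_1,\dots,\mu_I$ nor the comparison function $F$ is known. We determine how accurately $F$ can be learned when each item meets, on average, $d$ random opponents. If $F$ has smoothness $s\ge2$, the minimax risk is of exact order $(1+K)^{-s}$, where $K$ solves
$$K^{2s+1}(1+K/d)^K=Id .$$
This holds uniformly over $0<d\le I^2$, with no logarithmic gap, and a polynomial-time estimator attains the rate. Two thresholds follow. The function $F$ can be learned as accurately as if the merits were known if and only if $d\gtrsim I^{2/(2s-1)}$. It can be learned consistently if and only if $d\ge I^{-o(1)}$, which allows fewer comparisons than items and a comparison graph without cycles. The second threshold persists when opponents are chosen by an unknown rule that depends on the merits.

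**Keywords:** linear stochastic transitivity, unknown link, minimax rate, incidental parameters, sparse comparison graphs

## 1. Introduction

Rating systems for games, consumer studies and preference learning turn a difference of ratings into a probability of winning. With $I$ items, or players, the standard model is
$$p_{ij}=F(\mu_i-\mu_j),\tag{1}$$
where $p_{ij}$ is the probability that $i$ beats $j$, the $\mu_i$ are merits, and the comparison function $F$ is a symmetric distribution function. Model (1) is called linear stochastic transitivity (LST). A logistic $F$ gives the Bradley–Terry–Luce model and a normal $F$ gives Thurstone's model.

Oliveira, Ailon and Davidov (2018) proposed to estimate $F$ from the data, and reported that the logistic function fits computer chess poorly. Their method, PolyRank, takes $F^{-1}$ to be a polynomial. It exploits the linearity of the equations $F^{-1}(p_{ij})=\mu_i-\mu_j$ in the pair $(F^{-1},\boldsymbol\mu)$, an idea related to the monotone analysis of variance of Kruskal (1965). Their guarantees for $F$ require a correctly specified degree $D$, accurate estimates of individual $p_{ij}$, and at least $I+D-1$ compared pairs. They also involve a condition number that is left unbounded.

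Other work concerns different targets or gives no rate for $F$. Shah et al. (2017) and Chatterjee and Mukherjee (2019) estimate the matrix $[p_{ij}]$ under shape constraints. Yamasaki (2026) fits $F$ by alternating isotonic regression and evaluates the fit empirically. Song et al. (2026) leave $F$ unspecified and estimate the merits with the help of a special covariate. For the analogous network model, Gao (2020) proves identification, and Stephan (2024) estimates the individual effects when all pairs are observed. Diel et al. (2020) and Jadbabaie et al. (2020) estimate the distribution of the merits when $F$ is known.

To our knowledge, the amount of data needed to learn $F$ has remained open. If the merits were known, this would be a univariate regression with about $Id/2$ observations and risk $(Id)^{-s/(2s+1)}$ (Stone, 1982). Here, however, there are $I$ unknown merits, each measured only with error of order $d^{-1/2}$ and on a scale that depends on $F$. For bounded $d$, no merit can be estimated consistently.

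**Our Contribution.** We find the minimax risk, up to constant factors, for all $0<d\le I^2$ (Theorem 3). It is $(1+K_*)^{-s}$, where $K_*$ is the positive root of
$$K^{2s+1}e^{\Lambda(K)}=Id,\qquad \Lambda(K)=K\log(1+K/d).\tag{2}$$
Table 1 lists the main regimes. Equation (2) also covers the transitions between them.

| Comparisons per item | Order of the minimax risk |
|---|---|
| $I^{-1/2}\le d\le\log I$ | $\{\log(e\,d^{-1}\log I)/\log I\}^{s}$ |
| $\log I\le d\le I^{\beta}$, for fixed $\beta<2/(2s-1)$ | $(d\log I)^{-s/2}$ |
| $I^{2/(2s-1)}\le d\le I^2$ | $(Id)^{-s/(2s+1)}$ |

Table 1: The risk of estimating the comparison function.

The estimator combines real players, with signed weights, into *synthetic players* whose winning probabilities can be estimated well. It then solves a program of the PolyRank type on the synthetic tournament. An inequality with an explicit constant replaces the condition number (Lemma 1). The lower bound must handle the dependence that shared merits create among all the comparisons. Finally, Theorem 5 shows that an unknown matchmaking rule does not move the threshold for consistency.

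Several tools come from elsewhere. Unbiased local polynomial weights are used in errors-in-variables regression by Delaigle et al. (2009), following Fan and Truong (1993). Unbiased estimation of polynomials from Poisson counts is standard in functional estimation (Wu and Yang, 2016). The scales $\log I/\log\log I$ and $\sqrt{d\log I}$ occur in the estimation of mixing distributions from independent counts (Hengartner, 1997; Vinayak et al., 2019). Other sources are credited where they are used.

## 2. Formulation and Estimation

**Formulation.** Let $\lambda=d/I$ and $N=Id$. Each pair is compared an independent Poisson number of times with mean $\lambda$, and outcomes are independent and follow (1). Thus the numbers $Y_{ij}$ of wins of $i$ over $j$, for ordered pairs $i\ne j$, are independent Poisson variables with means $\lambda p_{ij}$. The merits are fixed and unknown.

Fix $s\ge2$, $a\in(0,1/2)$ and $L\ge1$, and put $r=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the Hölder constant of order $s-r$ of $f^{(r)}$. We estimate $Q=F^{-1}$ on $[\frac12-a,\frac12+a]$ under three assumptions.

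**A₁** *(Smoothness Assumption): For some $R\le L$ we have $\|F\|_{C^s}\le L$ and $F'\ge1/L$ on $[-R,R]$, and all merit differences are at most $R-1/L$.*

**A₂** *(Spread Assumption): Every interval $S$ of length $|S|\ge I^{-2/3}$ contains at most $L|S|I$ merits. There is an interval $B\subset[\min\mu_i,\max\mu_i]$ of length $Q(\frac12+a)+1/L$ such that every such $S\subset B$ contains at least $|S|I/L$ merits.*

**A₃** *(Scaling Assumption): $\int_{1/2}^{1/2+a}Q(p)\,dp=a^2/2$.*

Assumption A₂ ensures that the probabilities of interest occur in the population. The interval $B$ is unknown, and the distribution of the merits need not be smooth. Assumption A₃ only fixes the unit of merit.

By symmetry it is enough to measure the error to the right of $1/2$. Define
$$\|\delta\|_a^2=\int_{1/2}^{1/2+a}\delta(p)^2\,dp,\qquad \mathcal R(I,d)=\inf_{\hat Q}\ \sup_{(F,\boldsymbol\mu)}\mathbb E\|\hat Q-Q\|_a,$$
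where the supremum is over A₁–A₃. Our estimator is bi-Lipschitz, so its inverse estimates $F$ with an error of the same order on the corresponding range. Throughout, $c$ and $C$ denote positive constants that depend only on $(s,a,L)$.

**Synthetic Players.** Add simulated counts $Y_{ii}\sim\mathrm{Poisson}(\lambda/2)$. Then assign each comparison at random to one of six subsamples. The subsamples are independent and follow the same model, with $d_0=d/6$ and $\lambda_0=\lambda/6$.

For $x$ within $1/(2L)$ of $[\min\mu_i,\max\mu_i]$, let
$$w(x)=\frac1I\sum_jF(x-\mu_j).$$
Call $w_i=w(\mu_i)$ the *score* of $i$, and put
$$\psi=w^{-1},\qquad H(u,v)=F(\psi(u)-\psi(v)).$$
Then $p_{ij}=H(w_i,w_j)$ and $1/L\le w'\le L$, and $H$ has $C^s$ norm at most $C$ in each argument. Within a subsample, the win totals $W_i=\sum_jY_{ij}$ are independent Poisson variables with means $d_0w_i$.

For an odd integer $K$ and $0\le k\le2r$, define
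$$\phi_k(z)=(Kz)^k\left\{\frac{\sin(K\arcsin(z/2))}{Kz}\right\}^{4r+4}.$$
This is a polynomial of degree at most $(4r+4)K$, concentrated on $|z|\lesssim1/K$. If the scores were known, local polynomial regression at $u$ would use the matrix and weights
$$\Gamma(u)=\Big[\frac KI\sum_i\phi_{k+l}(w_i-u)\Big]_{k,l=0}^r,\qquad \ell_i(u)=\frac KI\sum_{k=0}^r[\Gamma(u)^{-1}]_{0k}\,\phi_k(w_i-u).\tag{3}$$

Expand $\phi_k(w_i-u)$ in powers of $w_i$, and replace $w_i^n$ by $W_i(W_i-1)\cdots(W_i-n+1)/d_0^n$. This gives an unbiased estimator $\hat\phi_{ik}(u)$. Substituting it in (3) defines $\hat\Gamma(u)$ and $\hat\ell_i(u)$. We set $\hat\ell_i(u)=0$ unless $\hat\Gamma(u)\succeq\gamma$, meaning that all eigenvalues are at least a constant $\gamma>0$ specified in Appendix A.3.

The weights $\hat\ell_i(u)$ describe a synthetic player with score $u$. Three subsamples, marked by superscripts, give the synthetic tournament
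$$\hat H(u,v)=\frac1{\lambda_0}\sum_{i,j}\hat\ell^{(1)}_i(u)\,\hat\ell^{(2)}_j(v)\,Y^{(3)}_{ij}.\tag{4}$$

**Least Squares.** Let $\mathcal Q$ consist of the polynomials $G$ of degree at most $K$ that are odd about $1/2$, satisfy A₃, and obey $1/U\le G'\le U$ and $|G''|\le U$ on $[0,1]$. Outside $[0,1]$, continue $G$ along its tangent lines. Given a finite set $\mathcal A$ of scores, solve
$$\hat Q\in\operatorname*{argmin}_{G\in\mathcal Q}\ \min_{\alpha}\sum_{u,v\in\mathcal A}\{G(\hat H(u,v))-\alpha_u+\alpha_v\}^2.\tag{5}$$
Put $\epsilon=K^{-s}$ and $M=\lceil1/\epsilon\rceil$. A *window* is a set of consecutive points of the grid $\{0,1/M,\dots,1\}$. Its endpoints are denoted by $u_-<u_+$.

> **Algorithm: Synthetic PolyRank**
>
> *Input:* the counts $Y_{ij}$, the value $d$, and constants $c_0,\gamma,U,K_0$ that depend only on $(s,a,L)$.
>
> 1. *Resolution.* Let $K$ be the largest odd integer not exceeding $c_0K_*$.
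> 2. *Window.* Compute (4) from the first three subsamples. Among the windows on which $\hat\Gamma^{(1)}\succeq3\gamma$, choose $\mathcal A$ to maximize $\hat H(u_+,u_-)$.
> 3. *Fit.* Recompute (4) from the other three subsamples and solve (5).
>
> *Output:* $\hat Q$. If $K<K_0$ or no window qualifies, output $\hat Q(p)=p-1/2$.

**Remark 1** The objective in (5) is a convex quadratic. The constraints are linear or require univariate polynomials to be nonnegative on an interval. Hence (5) is a semidefinite program, as in Theorem 1 of Oliveira et al. (2018). Since $K\le I^{3/5}$ and $M\le I^{3/2}+1$, all steps have polynomial size.

**Remark 2** For large $U$ and $K_0$ there is a $Q_0\in\mathcal Q$ with $|Q_0-Q|\le C\epsilon$ on $[F(-R),F(R)]$. To see this, extend $\log Q'$ to obtain an odd $C^s$ extension of $Q$ to $[-1,2]$ whose derivative is bounded below. The simultaneous form of Jackson's theorem (DeVore and Lorentz, 1993) gives a polynomial of degree at most $K$ whose $j$th derivative is within $CK^{j-s}$ of $Q^{(j)}$ on $[0,1]$, for $j=0,1,2$. Take its odd part and multiply by $1+O(\epsilon)$ to restore A₃.

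## 3. Sensitivity Analysis

This section is deterministic. We first show that a transformation which makes merit differences nearly additive must be nearly linear. Let $X,X'$ be independent and uniform on an interval of length $\Delta$. For a function $h$ put
$$\|h\|_\Delta^2=\mathbb E\,h(X-X')^2,\qquad \mathcal D(h)=\min_\alpha\mathbb E\{h(X-X')-\alpha(X)+\alpha(X')\}^2 .$$

**Lemma 1** *Every odd $h$ with $\|h\|_\Delta<\infty$ satisfies*
$$\mathcal D(h)\ge(2-2\log2)\min_{\theta\in\mathbb R}\|h-\theta\,\mathrm{id}\|_\Delta^2 .$$
*Suppose also that A₁ and A₃ hold, that $Q(\frac12+a)+1/(2L^3)\le\Delta\le R$, and that $h=\delta\circ F$ with $\int_{1/2}^{1/2+a}\delta=0$. Then $\|\delta\|_a^2+\|h\|_\Delta^2\le C\,\mathcal D(h)$.*

For arrays on $\mathcal A\times\mathcal A$, the inner product and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to the uniform probability measure. Products and functions of arrays are taken entrywise. Let $\Pi$ be the orthogonal projection onto the complement of the arrays $\alpha_u-\alpha_v$. Let $\Pi_K$ be the orthogonal projection onto the space $\{\Pi G(H):\deg G\le K\}$, which has dimension at most $K+1$. Call a window *admissible* if it lies in the domain of $\psi$ and
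$$H(u_+,u_-)\ge\tfrac12+a+\tfrac1{2L^2}.$$

**Theorem 2** *Assume A₁, A₃ and $K\ge K_0$, and let $\mathcal A$ be admissible. For any input array $\hat H=H+E_1+E_2$, every solution of (5) satisfies*
$$\|\hat Q-Q\|_a\le C\Big\{\epsilon+\|E_1\|_4+\|E_2\|_4^{4/3}+\big\|\Pi_K\big(Q_0'(H)E_2\big)\big\|_2\Big\}.\tag{6}$$

The constant does not depend on the degree $K$. The error $E_2$ may be much larger than the desired accuracy, because only $K+1$ of its coordinates enter at first order. This is why a bivariate input can yield a univariate rate.

## 4. Convergence and Optimality

We can now state the main result.

**Theorem 3** *Let $s\ge2$, $a\in(0,1/2)$ and $L\ge L_0(s,a)$. There are constants $c,C,I_0$, depending only on $(s,a,L)$, such that for all $I\ge I_0$ and $0<d\le I^2$,*
$$c\,(1+K_*)^{-s}\le\mathcal R(I,d)\le C\,(1+K_*)^{-s},$$
*where $K_*$ solves (2). Synthetic PolyRank attains the upper bound.*

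The upper bound holds for every merit vector allowed by A₁ and A₂. The lower bound is proved with merits drawn independently from a known distribution, so knowledge of that distribution would not improve the worst-case rate.

**Corollary 4** *Let $I\to\infty$ and $d=d_I\le I^2$.*

*(i) $\mathcal R(I,d)\to0$ if and only if $d\ge I^{-o(1)}$, that is, $\liminf\log d/\log I\ge0$.*

*(ii) If $N\to\infty$, then $\mathcal R(I,d)\asymp N^{-s/(2s+1)}$ if and only if $d\gtrsim I^{2/(2s-1)}$.*

*(iii) The orders in Table 1 hold.*

Part (i) covers $d=1/\log I$. In that case most items are never compared, and the comparison graph is a forest with probability tending to one. On a forest, every continuous, strictly increasing $F$ reproduces any given winning probabilities in $(0,1)$ for suitable merits. The function is nevertheless learnable, because opponents were assigned at random.

Part (ii) quantifies a suggestion of Oliveira et al. (2018), who proposed learning $F$ from a subset of the items. Suppose that about $N$ comparisons are spread at random over $I\ge N^{1/3}$ items. Then the known-merit rate is attained exactly when $I\lesssim N^{(2s-1)/(2s+1)}$.

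### 4.1. Unknown Matchmaking

Real schedules often pair players of similar strength, and then win totals need not increase with merit. To model this, give the items independent latent types $\xi_i$ from a probability space $(\Omega,\nu)$, with merits $\mu_i=\mu(\xi_i)$. A type may also record other traits, such as location or activity. Given the types, $i$ and $j$ meet a Poisson number of times with mean $\lambda\kappa(\xi_i,\xi_j)$, where $\kappa:\Omega^2\to[0,L]$ is symmetric and measurable. None of $\Omega,\nu,\mu,\kappa$ is known. We keep A₁, for all values of $\mu$, and A₃. We replace A₂ by the following.

**A₄** *(League Assumption): There are a set $\Omega_0\subset\Omega$ and an interval $B$ of length $Q(\frac12+a)+1/L$ such that $\kappa\ge1/L$ on $\Omega_0^2$, and $\nu(\Omega_0\cap\mu^{-1}(S))\ge|S|/L$ for every Borel set $S\subset B$.*

Membership in $\Omega_0$ is not observed, and $\kappa$ need not be continuous.

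**Theorem 5** *Let $L\ge L_0(s,a)$ and $d=d_I\le I^2$. The minimax risk under A₁, A₃ and A₄ tends to zero if and only if $d\ge I^{-o(1)}$.*

The proof uses counts of small trees, as in the network method of moments of Bickel et al. (2011). These counts reveal how well a population version of Elo's rating procedure (see Jabin and Junca, 2015) would predict under each candidate comparison function.

## 5. Summary and Discussion

Equation (2) separates two costs of learning $F$. The factor $K^{2s+1}$ is the usual cost of regression at resolution $1/K$. The factor $(1+K/d)^K$ is the cost of not knowing the merits. Several questions remain.

**Modelling.** We used Poisson numbers of comparisons, which make the win totals independent. Fixed schedules, including the exact round robin, need a separate argument. Under unknown matchmaking we have found the threshold for consistency but not the rate.

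**Computations.** The constants in the algorithm were chosen for the proofs, and we have not studied its numerical performance.

**Statistics.** The estimator uses $s$ and $L$. Adaptation to these parameters, and the range $1\le s<2$, are not treated here.

## Appendix A. Proof of Theorems

### A.1. Proof of Lemma 1

We bound a second eigenvalue by a trace, as Johnson (2020) does for a related conditional expectation operator. Rescale the interval to $[0,1]$. For odd $h$ we have $\|h\|_1^2=\int_0^12(1-t)h(t)^2dt$, and
$$Th(x):=\mathbb E\,h(x-X')=\int_0^1h(t)\big(\mathbf 1\{t<x\}-\mathbf 1\{t<1-x\}\big)dt .$$
The minimum defining $\mathcal D$ is attained at $\alpha=Th$, so $\mathcal D(h)=\|h\|_1^2-2\int_0^1(Th)^2$. This is nonnegative and vanishes at $h=\mathrm{id}$. Hence $\mathrm{id}$ is an eigenfunction of $T^*T$ with eigenvalue $1/2$. On odd functions,
$$\operatorname{tr}(T^*T)=\int_0^1\frac{2\min(t,1-t)}{2(1-t)}\,dt=\log2 .$$
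Every other eigenvalue is therefore at most $\log2-1/2$, which proves the first claim.

For the second claim, let $\theta$ attain the minimum and put $t_a=Q(\frac12+a)$. The density of $X-X'$ is bounded below on $[0,t_a]$. Moreover $\int_0^{t_a}hF'=0$ and $\int_0^{t_a}tF'(t)\,dt=a^2/2$. These facts give $|\theta|\le C\|h-\theta\,\mathrm{id}\|_\Delta$, so $\|h\|_\Delta^2\le C\mathcal D(h)$. Finally, $\|\delta\|_a^2=\int_0^{t_a}h^2F'\le C\|h\|_\Delta^2$. ■

### A.2. Proof of Theorem 2

Put $\delta=\hat Q-Q_0$, $h=\delta\circ F$ and $x=\|\Pi\delta(H)\|_2+\epsilon$. Both $h$ and $h'$ are bounded and Lipschitz, with constants at most $C$.

Take $X,X'$ uniform on $[\psi(u_-),\psi(u_+)]$. By admissibility, the length $\Delta$ of this interval is in the range required by Lemma 1. Rounding $X$ to the nearest point of $\psi(\mathcal A)$ moves it by at most $C\epsilon$ and gives each point a probability of order $1/|\mathcal A|$. Thus $\mathcal D(h)\le Cx^2$, and Lemma 1 gives
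$$\|\delta\|_a+\|h\|_\Delta\le Cx.\tag{7}$$

Integration by parts against the triangular density of $X-X'$ gives
$$\|h'\|_\Delta^2=-\mathbb E(hh'')(X-X')+h(\Delta)^2/\Delta^2 .$$
Since $h$ is Lipschitz and $h(0)=0$, we have $|h|\ge|h(\Delta)|/2$ on an interval of length $c|h(\Delta)|$ ending at $\Delta$. Hence $h(\Delta)^4\le C\|h\|_\Delta^2$, and so $\|h'\|_\Delta^2\le Cx$. Rounding again, and using the boundedness of $\delta'$, we obtain
$$\|\delta'(H)\|_2\le Cx^{1/2},\qquad\|\delta'(H)\|_4\le Cx^{1/4}.\tag{8}$$

Let $Z$ be the expression in braces in (6). The loss is bounded, so we may assume $Z\le1$. Put $E=E_1+E_2$ and $g=Q_0'(H)E_2$. The map $\Pi$ subtracts row and column averages, and $\|\Pi f\|_4\le3\|f\|_4$. Therefore $\|E\|_4$ and $\|\Pi g\|_4$ are at most $CZ^{3/4}$. Since $\Pi Q(H)=0$, Taylor's formula gives
$$\Pi Q_0(\hat H)=\Pi g+R_1,\qquad D:=\Pi\delta(\hat H)=\Pi\delta(H)+\Pi(\delta'(H)E)+R_2,$$
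with $\|R_1\|_2\le CZ$ and $\|R_2\|_2\le CZ^{3/2}$.

The optimality of $\hat Q$ implies $\|D\|_2^2\le-2\langle D,\Pi g+R_1\rangle$. Also $|\langle\Pi\delta(H),\Pi g\rangle|\le x\|\Pi_Kg\|_2\le xZ$. Hölder's inequality and (8) now give
$$\|D\|_2^2\le C\big(Z\|D\|_2+xZ+x^{1/2}Z^{3/2}+Z^{9/4}\big),\qquad x\le\|D\|_2+Cx^{1/4}Z^{3/4}+CZ .$$
If $x\ge Z$, the first inequality gives $\|D\|_2\le C\sqrt{xZ}$, and the second then gives $x\le C\sqrt{xZ}$. Thus $x\le CZ$ in all cases. The theorem follows from (7) and Remark 2. ■

### A.3. Proof of Theorem 3: Upper Bound

If $K<K_0$, then $K_*$ is bounded and the claim is trivial. Assume $K\ge K_0$. We write $\|\cdot\|_{L^q}$ for moment norms and put $\rho_i(u)=(1+K|w_i-u|)^{-s-2}$. Since $K\le I^{3/5}$, Assumption A₂ gives
$$\frac KI\sum_i(1+K|w_i-u|)^{-2}\le C\quad\text{for all }u.\tag{9}$$

**Lemma 6** *There is a constant $C_2\ge1$ such that, with $V=e^{C_2\Lambda(K)}$, for all $u\in[0,1]$ and $k\le2r$,*
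$$\|\hat\phi_{ik}(u)-\phi_k(w_i-u)\|_{L^8}\le CVKd^{-1/2}\rho_i(u),\qquad\|\hat\phi_{ik}(u)\|_{L^8}\le CV\rho_i(u).$$

**Proof** For complex $|z|\le3/2$ we have $|\operatorname{Im}\arcsin(z/2)|\le C|\operatorname{Im}z|$, and hence
$$|\phi_k(z)|\le Ce^{CK|\operatorname{Im}z|}(1+K|z|)^{-s-2}.$$
Let $n=(4r+4)K$. Cauchy's estimate on a circle of radius $j/(2n)$ gives $|\phi_k^{(j)}(w_i-u)|\le(CK)^j\rho_i(u)$ for $1\le j\le n$.

Let $b_j$ be the coefficient of $t^j$ in $(1+t)^{W_i}e^{-d_0w_it}$. Then
$$\hat\phi_{ik}(u)=\sum_{j=0}^n\phi_k^{(j)}(w_i-u)\,d_0^{-j}b_j .$$
Indeed, both sides are polynomials in $W_i$, and both have mean $\phi_k(w-u)$ under the Poisson law with mean $d_0w$, for every $w$. For complex $t$ with $|t|=\tau\le1$,
$$\mathbb E\big|(1+t)^{W_i}e^{-d_0w_it}\big|^8=\exp\{d_0w_i(|1+t|^8-1-8\operatorname{Re}t)\}\le e^{Cd\tau^2}.$$
Cauchy's formula gives $\|b_j\|_{L^8}\le\tau^{-j}e^{Cd\tau^2}$. So, for a constant $C_1\ge1$, the first norm in the lemma is at most $\rho_i(u)$ times
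$$e^{Cd\tau^2}\sum_{j=1}^n\Big(\frac{C_1K}{d\tau}\Big)^j.\tag{10}$$

There are three cases.

- If $2C_1K\le\sqrt d$, take $\tau=d^{-1/2}$. Then (10) is at most $CKd^{-1/2}$.
- If $\sqrt d<2C_1K\le d$, take $\tau=2C_1K/d$. Then (10) is at most $e^{CK^2/d}\le e^{C\Lambda(K)}$.
- If $2C_1K>d$, take $\tau=1$. Then (10) is at most $e^{Cd}(2C_1K/d)^n\le e^{C\Lambda(K)}$.

In the last two cases $Kd^{-1/2}\ge c$, so the first bound follows. The second follows after enlarging $C_2$, because $K^2/d\le(1+K/d)^K=e^{\Lambda(K)}$. ■

Choose $c_0=1/(4C_2)$. Since $\Lambda(c_0K_*)\le c_0\Lambda(K_*)$, equation (2) gives $V^4K^{2s+1}\le N$. With $\zeta=V\sqrt{K/N}$, and using $s\ge2$, we have
$$V\zeta\le\epsilon\le K^{-2}.\tag{11}$$
Independent centered variables satisfy $\|\sum X_i\|_{L^8}^2\le C\sum\|X_i\|_{L^8}^2$, by the Marcinkiewicz–Zygmund inequality. Lemma 6 and (9) therefore give
$$\|\hat\Gamma(u)-\Gamma(u)\|_{L^8}\le CK\zeta\le C\epsilon^{1/2}.\tag{12}$$

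**Regular points.** Let $u\in w(B)$. One of $[u-1/K,u]$ and $[u,u+1/K]$ lies in $w(B)$. Divide it into $2r+1$ equal parts. Each part contains at least $cI/K$ scores, and $\phi_0(w_i-u)\ge c$ at these scores. Consider a polynomial of degree at most $r$ in $K(w-u)$ whose coefficient vector has unit length. Lagrange interpolation at one point from each alternate part shows that its modulus is at least $c$ throughout one of these parts. Hence $\Gamma(u)\succeq4\gamma$ for a constant $\gamma>0$. This defines $\gamma$.

Call $u\in[0,1]$ *regular* if $\Gamma(u)\succeq2\gamma$. For large $K_0$, regular points lie in the domain of $\psi$. Indeed, outside that domain all $|w_i-u|\ge c$, so that $\Gamma_{00}(u)\le CK^{-s-1}$.

Define
$$E_2(u,v)=\sum_{i,j}\hat\ell_i^{(1)}(u)\hat\ell_j^{(2)}(v)\big(Y_{ij}^{(3)}/\lambda_0-p_{ij}\big),\qquad E_1=\hat H-H-E_2 .$$

**Lemma 7** *At regular points, $\|E_1(u,v)\|_{L^4}\le C\epsilon$ and $\|E_2(u,v)\|_{L^4}\le C\epsilon^{3/4}$. On an admissible window of regular points, every deterministic array $f$ satisfies $\mathbb E\langle f,E_2\rangle^2\le C\epsilon^2\|f\|_2^2/K$.*

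**Proof** At a regular point $u$,
$$|\ell_i(u)|\le C(K/I)\rho_i(u),\qquad\|\hat\ell_i(u)\|_{L^4}\le CV(K/I)\rho_i(u).\tag{13}$$
The weights $\ell_i$ reproduce polynomials of degree $r$. Taylor's formula in each argument, together with (9), gives
$$\Big|\sum_{i,j}\ell_i(u)\ell_j(v)p_{ij}-H(u,v)\Big|\le C\epsilon.\tag{14}$$

We claim that every function $f$ that is bounded by $C$ and $C$-Lipschitz satisfies
$$\Big\|\sum_i\{\hat\ell_i(u)-\ell_i(u)\}f(w_i)\Big\|_{L^4}\le C\zeta.\tag{15}$$
On the event $\hat\Gamma(u)\succeq\gamma$, both sets of weights sum to one, so there we may assume $f(u)=0$. Let $y_k=(K/I)\sum_i\phi_k(w_i-u)f(w_i)$, and define $\hat y_k$ with $\hat\phi_{ik}(u)$ in place of $\phi_k(w_i-u)$. Then $|y|\le C/K$ by (9), and $\|\hat y-y\|_{L^4}\le C\zeta$ as in (12). The identity
$$\hat\Gamma^{-1}\hat y-\Gamma^{-1}y=\hat\Gamma^{-1}(\hat y-y)+\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1}y$$
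bounds the contribution of this event by $C\zeta$. On the complementary event the sum in (15) is bounded. The indicator of that event is at most $|\hat\Gamma-\Gamma|^2/\gamma^2$, whose $L^4$ norm is at most $CK^2\zeta^2\le C\zeta$. This proves (15).

Apart from the term bounded in (14), $E_1(u,v)$ equals
$$\sum_j\hat\ell^{(2)}_j(v)\sum_i\{\hat\ell^{(1)}_i(u)-\ell_i(u)\}p_{ij}+\sum_i\ell_i(u)\sum_j\{\hat\ell^{(2)}_j(v)-\ell_j(v)\}p_{ij}.$$
By independence of the subsamples, (13) and (15), this has $L^4$ norm at most $CV\zeta\le C\epsilon$.

The variables $Y^{(3)}_{ij}/\lambda_0-p_{ij}$ are independent and centered. Their variances are at most $\lambda_0^{-1}$ and their fourth cumulants are at most $\lambda_0^{-3}$. Conditioning on the weights and using (9) and (13),
$$\mathbb E\,E_2(u,v)^4\le CV^8\{(K^2/N)^2+(K^2/N)^3\}\le CK^2\epsilon^4\le C\epsilon^3 .$$

Finally, an admissible window has length at least $c$, and its mesh is at most $1/K$. So the average of $K\rho_i(u)$ over $u\in\mathcal A$ is at most $C$. Writing $\operatorname{av}$ for the average over $\mathcal A^2$, the Minkowski and Cauchy–Schwarz inequalities give
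$$\mathbb E\langle f,E_2\rangle^2\le\frac{CV^4}{\lambda I^4}\sum_{i,j}\Big(\operatorname{av}|f|K^2\rho_i(u)\rho_j(v)\Big)^2\le\frac{CV^4}{\lambda I^4}\operatorname{av}\Big(f^2\sum_{i,j}K^2\rho_i(u)\rho_j(v)\Big).$$
By (9) and (11), the right side is at most $CV^4\|f\|_2^2/N\le C\epsilon^2\|f\|_2^2/K$. ■

**Completion of the proof.** In Step 2 of the algorithm, consider the event that $|\hat\Gamma^{(1)}-\Gamma|\le\gamma$ at all grid points and $|\hat H-H|\le1/(8L^2)$ at all pairs of regular grid points. By (12), Lemma 7 and Markov's inequality, it fails with probability at most $CM\epsilon^4+CM^2\epsilon^3\le C\epsilon$. The loss is bounded, so failure contributes at most $C\epsilon$ to the risk.

On this event, every qualifying window consists of regular points, and the grid points of $w(B)$ form a qualifying window. The selected window thus satisfies
$$H(u_+,u_-)\ge F(|B|)-\frac CM-\frac1{4L^2}\ge\frac12+a+\frac1{2L^2},$$
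so it is admissible.

Condition on Step 2, and apply Theorem 2 to the independent array of Step 3. Summing the last bound of Lemma 7 over an orthonormal basis of the range of $\Pi_K$ gives $\mathbb E\|\Pi_K(Q_0'(H)E_2)\|_2^2\le C\epsilon^2$. By the other two bounds, the remaining terms of (6) have mean at most $C\epsilon$. Since $\epsilon\asymp(1+K_*)^{-s}$, the upper bound follows. ■

### A.4. Proof of Theorem 3: Lower Bound

In this subsection put
$$K=\max(K_*,1),\qquad\Lambda=\Lambda(K),\qquad J=\lceil A^2K\rceil,\qquad\epsilon=\epsilon_0J^{-s}.$$
Here $A\ge2$ is a large constant and $\epsilon_0$ is a small one. Note that
$$N\le K^{2s+1}e^{\Lambda},\qquad\Lambda\le K^2/d.\tag{16}$$
It suffices to prove $\mathcal R\ge c\epsilon$.

**Hypotheses.** Let $\eta=(\frac12-a)/5$, $b=a+2\eta$ and $R=a+4\eta$. We use symmetric distribution functions that equal $\frac12+x+f(x)$ on $[-R,R]$. Here $f$ is an odd trigonometric polynomial of period $a$ with $\|f\|_{C^s}\le C\epsilon_0$. Since $f(a)=0$ and $\int_0^af=0$, Assumption A₃ holds. Two such functions satisfy
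$$\|Q-\tilde Q\|_a\ge c\|f-\tilde f\|_{L^2[0,a]}.$$

The merits are independent and identically distributed. Each is uniform on $[0,b]$ plus an independent variable with values in $[0,\eta]$. Their density is thus at most $1/b$, and equals $1/b$ on $[\eta,b]$. For large $L_0$, Assumption A₁ holds. Assumption A₂ holds with probability $1-o(1)$, by Chernoff's bound on a partition into intervals of length $I^{-2/3}/4$. All winning probabilities lie in $[\eta,1-\eta]$.

**A Poisson identity.** Let $\mathcal L_y(p)=\prod_{i\ne j}e^{-\lambda p_{ij}}(\lambda p_{ij})^{y_{ij}}/y_{ij}!$, an entire function of the array $p$. For positive $p$ and complex arrays $\alpha,\beta$, summing the exponential series gives
$$\sum_y\frac{\mathcal L_y(p+\alpha)\overline{\mathcal L_y(p+\beta)}}{\mathcal L_y(p)}=e^{\langle\alpha,\beta\rangle_p},\qquad\langle\alpha,\beta\rangle_p=\lambda\sum_{i\ne j}\frac{\alpha_{ij}\overline{\beta_{ij}}}{p_{ij}}.\tag{17}$$
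Below, $\|\cdot\|_p$ is the norm of this inner product and $\|\cdot\|_1$ is the $\ell^1$ norm in $y$.

**Case 1: $\Lambda>\frac14\log K$.** First, $\Lambda\ge c\log I$. If $d\ge I^{-1/2}$, this follows from $\frac12\log I\le\log N\le(8s+5)\Lambda$. Otherwise $\Lambda\ge\log(1+1/d)\ge\frac12\log I$. In particular $d\le K^2$ for large $I$.

We compare $f=0$ with $f(x)=\epsilon\sin\omega x$, where $\omega=2\pi J/a$. Let $k=\lceil A\min(K,K^2/d)\rceil$. Under both hypotheses, draw each merit as
$$X+\frac aJ(U_1+\dots+U_k),$$
with $X$ uniform on $[0,b]$ and $U_1,\dots,U_k$ uniform on $[0,1]$, all independent. The added term is at most $2a/A\le\eta$.

We first detach the phases $\omega\mu_i$ from the merits, one item at a time. Let $P_i$ be the law of the data when
$$p_{jl}=\tfrac12+\mu_j-\mu_l+\epsilon\sin(\theta_j-\theta_l).$$
Here $\theta_j=\omega\mu_j$ for $j>i$, while $\theta_1,\dots,\theta_i$ are uniform angles independent of everything else. Thus $P_0$ is the law under the alternative.

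Condition on the merits and phases of all items other than $i$. Let $\mathcal L(x,\theta)$ be the probability mass function of the data when $(\mu_i,\theta_i)=(x,\theta)$. The array $p$ is affine in $x$, and its derivative $v$ satisfies $\|v\|_p^2\le Cd$. Differentiating (17) $k$ times in each argument gives
$$\sum_y\frac{(\partial_x^k\mathcal L_y)^2}{\mathcal L_y}=k!\,\|v\|_p^{2k}.$$
Hence $\|\partial_x^k\mathcal L\|_1\le(Ckd)^{k/2}$ by the Cauchy–Schwarz inequality.

Expand $\mathcal L(x,\theta)=\sum_n\mathcal L^{[n]}(x)e^{\mathrm in\theta}$. The conditional difference between $P_{i-1}$ and $P_i$ is
$$\sum_{n\ne0}\mathbb E\big[\mathcal L^{[n]}(\mu_i)e^{\mathrm in\omega\mu_i}\big].$$
For smooth $g$ and $n\ne0$, integration by parts gives
$$\int_0^1e^{2\pi\mathrm inu}g(x+au/J)\,du=-\frac aJ\int_0^1\frac{e^{2\pi\mathrm inu}-1}{2\pi\mathrm in}\,g'(x+au/J)\,du .$$
Applying this once for each of $U_1,\dots,U_k$, we obtain
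$$\|P_{i-1}-P_i\|_1\le\sum_{n\ne0}\Big(\frac a{\pi|n|J}\Big)^k(Ckd)^{k/2}\le(Ckd/J^2)^{k/2}.$$
Take $A$ large. If $K\le d$, then $Ckd/J^2\le2C/A^3\le e^{-1}$ and $k\ge A\Lambda$. If $K>d$, then $Ckd/J^2\le2Cd/(A^3K)\le(1+K/d)^{-1}$ and $k\ge AK$. In both cases the bound is at most $e^{-A\Lambda/2}\le I^{-2}$. Therefore $\|P_0-P_I\|_1\le1/I$.

It remains to compare $P_I$ with the null law. This is a second moment calculation of the kind used in angular synchronization (Perry et al., 2016). Given the merits, (17) shows that the chi-square divergence is $\mathbb Ee^S-1$, where
$$S=\lambda\epsilon^2\sum_{j\ne l}\frac{\sin(\theta_j-\theta_l)\sin(\theta'_j-\theta'_l)}{1/2+\mu_j-\mu_l}$$
and $\theta'$ is an independent copy of $\theta$. This is a sum of four quadratic forms with zero diagonal, in the variables $\cos(\theta_j\pm\theta_j')$ and $\sin(\theta_j\pm\theta_j')$. In each form the variables are independent, centered and bounded by one. Each coefficient matrix has Frobenius norm at most $Cd\epsilon^2\le C\epsilon_0^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
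$$\mathbb P(|S|>t)\le8\exp\{-c\min(t^2/\epsilon_0^4,\ t/\epsilon_0^2)\}.$$
So the divergence tends to zero with $\epsilon_0$, uniformly in the merits, $I$ and $d$.

For small $\epsilon_0$ and large $I$, the two hypotheses thus give laws within total variation distance $1/2$. Their quantile functions are at least $c\epsilon$ apart, and A₂ fails with probability $o(1)$. Le Cam's two-point argument gives $\mathcal R\ge c\epsilon$.

**Case 2: $\Lambda\le\frac14\log K$.** Now draw the merits uniformly from $[0,b]$. Put $\omega=4\pi J/a$ and $x_m=ma/J$, and define
$$\Phi(x)=\frac1J\sum_{|n|<J}\Big(1-\frac{|n|}J\Big)e^{2\pi\mathrm inx/a},\qquad h_m(x)=\sin(\omega x)\{\Phi(x-x_m)+\Phi(x+x_m)\}.$$
Let $f_\sigma=\epsilon\sum_{1\le m<J/2}\sigma_mh_m$, with $\sigma_m\in[0,1]$.

The Fejér kernel $\Phi$ is nonnegative and its $J$ translates sum to one, so $|f_\sigma|\le\epsilon$ on the real line. All frequencies of $f_\sigma$ have modulus in $[\omega/2,3\omega/2]$. Bernstein's inequality gives
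$$|f_\sigma^{(j)}(z)|\le\epsilon(3\omega/2)^je^{3\omega|\operatorname{Im}z|/2},\tag{18}$$
and hence $\|f_\sigma\|_{C^s}\le C\epsilon_0$. Parseval's identity, keeping only the terms $|n|\le J/2$ of $\Phi$, gives
$$\|f_\sigma-f_{\sigma'}\|_{L^2[0,a]}^2\ge c\epsilon^2|\sigma-\sigma'|^2/J.\tag{19}$$

Let $P_\sigma$ be the law of the data, and fix $m$. On the real line $h_m=2\operatorname{Re}h^+$, where $h^+$ collects the positive frequencies. Thus
$$\frac{\partial P_\sigma(y)}{\partial\sigma_m}=2\epsilon\operatorname{Re}\sum_i\mathbb E_{\boldsymbol\mu}\sum_{j\ne i}h^+(\mu_i-\mu_j)\,\frac{\partial\mathcal L_y}{\partial p_{ij}}(p(\boldsymbol\mu)).$$
The $i$th integrand extends to an entire function of $\mu_i$. In that term, move the integral over $\mu_i$ to the path
$$z(x)=x+\mathrm i\min(t,x,b-x),\qquad0\le x\le b,\qquad t=2\Lambda/\omega .$$
Let $\alpha^i$ be the change in $p$ when $\mu_i$ is replaced by $z(\mu_i)$. Let $\beta^i$ have entries $h^+(z(\mu_i)-\mu_j)$ in row $i$ and zeros elsewhere. Define
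$$T_i=\frac{z'(\mu_i)}{\mathcal L_Y(p)}\,\frac{\partial}{\partial\tau}\mathcal L_Y(p+\alpha^i+\tau\beta^i)\Big|_{\tau=0}.$$
Cauchy's theorem then gives $\|\partial P_\sigma/\partial\sigma_m\|_1\le2\epsilon\,\mathbb E|\sum_iT_i|$.

Since $e^{3\omega t/2}=e^{3\Lambda}\le K^{3/4}$ and $s\ge2$, inequality (18) bounds the entries of $\alpha^i$ by $2t$. Only row $i$ and column $i$ of $\alpha^i$ are nonzero. By (16), for large $A$,
$$\|\alpha^i\|_p^2\le Cdt^2\le C\Lambda K^2/J^2\le\Lambda/2 .$$
Differentiating (17) gives
$$\mathbb E(T_i\overline{T_l}\mid\boldsymbol\mu)=z'(\mu_i)\overline{z'(\mu_l)}\,\big\{\langle\beta^i,\beta^l\rangle_p+\langle\beta^i,\alpha^l\rangle_p\langle\alpha^i,\beta^l\rangle_p\big\}\,e^{\langle\alpha^i,\alpha^l\rangle_p}.$$
For $i=l$ this is at most $2e^\Lambda\|\beta^i\|_p^2$. For $i\ne l$ we have $\langle\beta^i,\beta^l\rangle_p=0$ and $|\langle\beta^i,\alpha^l\rangle_p|\le C\lambda t|\beta^i_{il}|$. The off-diagonal terms therefore sum to at most $C\lambda t^2e^{\Lambda/2}\sum_i\|\beta^i\|_p^2$, and $\lambda t^2\le dt^2\le C\Lambda$. Consequently
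$$\mathbb E\Big|\sum_iT_i\Big|^2\le Ce^\Lambda\,\mathbb E\sum_i\|\beta^i\|_p^2 .$$

The function $h^+$ has fewer than $2J$ Fourier coefficients, each at most $1/J$, and its frequencies are at least $\omega/2$. So for fixed $z$ with $\operatorname{Im}z\ge0$, Parseval's identity gives
$$\mathbb E|h^+(z-\mu_j)|^2\le Ce^{-\omega\operatorname{Im}z}/J .$$
Moreover $\operatorname{Im}z(\mu_i)=t$ except with probability at most $2t/b$, and $t\le C(\log K)/K\le CK^{-1/2}\le Ce^{-2\Lambda}$. It follows that $\mathbb E\sum_i\|\beta^i\|_p^2\le CNe^{-2\Lambda}/J$. By (16),
$$\|\partial P_\sigma/\partial\sigma_m\|_1^2\le C\epsilon^2Ne^{-\Lambda}/J\le C\epsilon_0^2 .$$

For small $\epsilon_0$, adjacent vertices of the cube thus give laws within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009), any estimate of a uniformly chosen vertex errs in at least a quarter of the coordinates on average. Merits violating A₂ contribute $o(1)$ to this fraction. Apply this to the vertex whose quantile function is closest to $\hat Q$. By (19), the loss is at least $c\epsilon$ times the fraction of errors. Hence $\mathcal R\ge c\epsilon$. ■

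### A.5. Proof of Corollary 4

The left side of (2) increases with $K$. So $K_*\to\infty$ exactly when, for every fixed $K$, we eventually have $K^{2s+1}(1+K/d)^K\le Id$. This is equivalent to $d\ge I^{-o(1)}$, which proves (i).

For (ii), let $K_1=N^{1/(2s+1)}$, so that $K_1/K_*=e^{\Lambda(K_*)/(2s+1)}$. We have $\Lambda(K)\le K^2/d$, and $\Lambda(K)\ge\log(1+K^2/d)$ for $K\ge1$. Hence this ratio is bounded exactly when $K_1^2=O(d)$, that is, when $I^2=O(d^{2s-1})$.

The last row of Table 1 follows from (ii). For the other two rows, substitute in (2) a small and a large constant multiple of $\log I/\log(e\,d^{-1}\log I)$ and of $\sqrt{d\log I}$, respectively. ■

### A.6. Proof of Theorem 5

The models of Appendix A.4 satisfy A₄ with $\kappa\equiv1$, which proves necessity. Now assume $d\ge I^{-o(1)}$. Shift $\mu$ so that $|\mu|\le L$, and write
$$p(x,y)=F(\mu(x)-\mu(y)),\qquad A=\kappa p .$$
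Then $\kappa(x,y)=A(x,y)+A(y,x)$. All integrals below are with respect to $\nu$.

**Tree counts.** For an oriented tree $T$ with $k$ edges, define its density as $\int\prod_{(u,v)\in T}A(x_u,x_v)$. The average of $\prod_{(u,v)\in T}(Y_{i_ui_v}/\lambda)$ over injective labellings estimates this density without bias.

Disjoint labellings give independent terms. A fraction $O(I^{-n})$ of the pairs of labellings share $n\ge1$ items, and such a pair shares at most $n-1$ edges. Given the types, the second moment of $Y_{ij}/\lambda$ is at most $C(1+I/d)$. The variance of the estimator is therefore at most
$$C_k\sum_{n=1}^{k+1}I^{-n}(1+I/d)^{n-1}\le C_k'\,I^{-1}(1+1/d)^k\to0 .$$

**Population ratings.** Let $\mathcal F$ be the set of increasing functions $\tilde F:\mathbb R\to\mathbb R$ such that $\tilde F-\frac12$ is odd, all difference quotients lie in $[1/L,L]$, and $\tilde F^{-1}$ satisfies A₃. This set is compact under locally uniform convergence. After changing $F$ outside $[-R,R]$, we may assume $F\in\mathcal F$.

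For a candidate $\tilde F$, set $m_0=0$ and
$$m_{t+1}(x)=m_t(x)+L^{-2}\int\{A(x,y)-\kappa(x,y)q_t(x,y)\}\,d\nu(y),\qquad q_t(x,y)=\tilde F(m_t(x)-m_t(y)).$$
Define
$$\mathcal E_t(\tilde F)=\iint\kappa(q_t-p)^2,\qquad S_t(\tilde F)=\iint(\kappa q_t^2-2Aq_t).$$
These differ by a quantity that does not depend on $\tilde F$.

When $\tilde F=F$, the recursion is gradient descent in $L^2(\nu)$ for the convex functional
$$\Psi(m)=\frac12\iint\kappa(x,y)\int_{\mu(x)-\mu(y)}^{m(x)-m(y)}\{F(z)-p(x,y)\}\,dz .$$
Its gradient is Lipschitz with constant $L^2$, and its minimum is $\Psi(\mu)=0$. The standard bound for gradient descent gives $\Psi(m_t)\le L^2\int\mu^2/(2t)$. The inner integral at $m_t$ is at least $(q_t-p)^2/(2L)$. Hence $\mathcal E_t(F)\le C/t$.

**Selecting a candidate.** Fix $t$. If $\tilde F$ is a polynomial, induction shows that $m_t(x)$ is a linear combination of densities of oriented trees rooted at $x$. Indeed, multiplication joins trees at their roots, and integration against $A$ or $\kappa$ attaches an edge. Thus $S_t(\tilde F)$ is a finite linear combination of tree densities with known coefficients.

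For $\tilde F\in\mathcal F$, the first $t$ iterates are bounded by a constant $C_t$, and $\tilde F$ is $L$-Lipschitz. By induction, a small uniform change of $\tilde F$ on $[-2C_t-2,2C_t+2]$ causes a small change in the iterates and in $S_t$, uniformly over all models. Weierstrass's theorem then shows that each $S_t(\tilde F)$ has a uniformly consistent estimator. The same continuity gives a fixed finite subset of $\mathcal F$ that contains, for every model, a member with $\mathcal E_t\le C/t$.

Let $\hat F$ minimize the estimate of $S_t$ over this subset. Then $\mathcal E_t(\hat F)\le C/t$ with probability tending to one, uniformly over models.

**Recovering $F$.** On that event put $\delta=\hat F^{-1}-Q$ and $h=\delta\circ F$. Let $g=m_t-\mu$, where $m_t$ is the iterate for $\hat F$. Since $\hat F^{-1}$ is $L$-Lipschitz,
$$\iint\kappa(x,y)\{h(\mu(x)-\mu(y))-g(x)+g(y)\}^2\le C/t .$$
By A₄, there is a probability measure on $\Omega_0$, with density at most $C$ with respect to $\nu$, under which $\mu$ is uniform on $B$. Pass to this measure and condition on the two merits. Jensen's inequality gives $\mathcal D(h)\le C/t$, and Lemma 1 gives $\|\hat F^{-1}-Q\|_a^2\le C/t$. The loss is bounded, so letting $t\to\infty$ sufficiently slowly makes the risk tend to zero. ■
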